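# Sharp Finite-Population Limits of Aggregate Models for Noise-Free First-Order Thermostatic Loads under Worst-Case Setpoint Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregate PDE model replaces a finite fleet of responsive loads by a probability density. This paper determines how large the fleet must be if the model is to be accurate for every broadcast setpoint signal with $K$ updates. The loads are noise-free, first-order thermostatically controlled loads. The signal is real valued and may be chosen with knowledge of the fleet, but its amplitude can be arbitrarily small and its update period arbitrarily long. For a large number $N$ of identical loads sampled independently from a density of bounded variation, and for $K\ge C\log N$, the expected worst-case error in the ON fraction has exact order $\min\{1,K/\sqrt N\}$. For $C\log N\le K\le\sqrt{N/\log N}$, no placement or nonnegative weighting of the loads improves this order. We also construct a population with one heterogeneous parameter for which, in the same range, the best convex combination of $N$ homogeneous PDE models with parameters in the population's parameter interval has error of order $K/\sqrt N$.

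## I. Introduction

An aggregator who coordinates thermostatically controlled loads (TCLs) through a price needs to predict their total power. Malhamé and Chong [1] described such a population by coupled Fokker–Planck equations. Zhao and Zhang [2] derived the corresponding equations for a general stochastic hybrid system and applied them to price-responsive air conditioners.

Two approximations connect these equations to a real fleet. First, the $N$ loads are replaced by their common probability law [2, Sec. IV-B]. Second, a heterogeneous law is replaced by a weighted sum of homogeneous clusters [3], [2, Sec. V-E]. The analysis in [2] fixes the external signal and bounds the clustering error by a constant times the mean within-cluster distance. Soudjani and Abate [4] proved upper bounds on the error in expected power for Markov chain abstractions and for clustering.

A model used to choose a signal should be accurate for all candidate signals at once. Setpoint changes are known to create kinks and holes in the density [5] and to cause bifurcations [6]. We know of no earlier lower bound that shows how this affects either approximation as the number of updates grows.

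This paper gives matching bounds for noise-free first-order loads and real-valued signals. The first contribution concerns finite fleets. For a large sampled fleet of identical loads and $K\ge C\log N$ updates, the worst-case error has order $\min\{1,K/\sqrt N\}$. Thus the PDE is uniformly accurate for $o(\sqrt N)$ updates and no longer. After $O(\sqrt N)$ updates, with probability $0.99$, some signal turns on 99% of the fleet while the PDE predicts at most 1%.

The second contribution concerns designed approximations. For $C\log N\le K\le\sqrt{N/\log N}$, every nonnegatively weighted set of $N$ representative loads has error at least $cK/\sqrt N$. For a population with one heterogeneous parameter, the same holds for $N$ clusters centred in its parameter interval, even if each cluster's PDE is solved exactly. In this setting no clustering rule beats random sampling by more than a constant factor.

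The closest techniques come from learning theory. Our upper bound is a direct application of the Vapnik–Chervonenkis (VC) dimension bound of Goldberg and Jerrum [7]. Storing about $K^2$ bits in $K$ real parameters is the idea behind the neural network constructions of [8], [9]. Vardi, Yehudai and Shamir [10] used it to memorize $N$ separated points with a network of width 12. Computation by piecewise affine maps is also classical [11].

These results do not give our lower bounds. A thermostat has one real state and a prescribed switching rule, and our loads need not be separated. Moreover, VC dimension alone gives no lower bound for a prescribed density, and for a fixed VC class designed samples eventually beat the random-sampling rate [12]. Our proof borrows two further ideas: the unique-character argument for tabulation hashing [13], and scale selection as in Pliss's lemma [14].

Section II illustrates the mechanism, and Section III defines the model. Section IV shows that a broadcast can make the loads execute a program. Section V states the error bounds, and Section VI applies them. The longer proofs are in the Appendix.

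**Notation:** We write $\{x\}$ for the fractional part of $x$, $\|x\|$ for its distance to $\mathbb Z$, and $L(x)=\log(x/(1-x))$. The total variation of a density $\rho$, extended by zero, is $\operatorname{Var}\rho$. Positive constants $c,C,N_0$, and those in $O(\cdot)$, may depend on the load, the update period, the signal amplitude and the given densities. They never depend on $N$ or $K$.

## II. Motivating Example

Suppose that each load carries a number $z\in[0,1)$, and that a few updates suffice to apply a common two-piece affine map to all these numbers. Treating $N$ loads one at a time would take about $N$ updates. The following test treats $m^2$ locations in $O(m)$ updates.

Write $m^2z=mi+j+y$, with row $i$ and column $j$ in $\{0,\dots,m-1\}$ and $y\in[0,1)$. Fix an integer $D\ge2$ and digits $d_{ij}\in\{0,\dots,D-1\}$, and put
$$\omega_i=\sum_j d_{ij}D^{-j-2}<1/D .$$
Compute $z'=j+y+\omega_i$ and $j'=\min\{\lfloor z'\rfloor,m-1\}$. Switch the load on if
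$$\{D^{j'+1}z'\}\ge1-2/D. \tag{1}$$

If $y<1-1/D$, then $j'=j$. Modulo one, the number tested is then $D^{j+1}y+d_{ij}/D$ plus a remainder in $[0,1/D)$. So $d_{ij}$ can be chosen to accept any one such load in block $(i,j)$, whatever the other digits are.

On the other hand, each unit interval of $z'$ has accepted length $2/D$. The accepted set of $z$ therefore has length at most $4/D$. For large $D$ and $m^2$ a large multiple of $N$, the test accepts most of a sampled fleet but little of its density.

## III. A Hybrid System Model under Broadcast Control

After rescaling time and temperature, a first-order cooling load satisfies
$$\dot x=1-q-x,\qquad (q,x)\in X=\{0,1\}\times[0,1]. \tag{2}$$
It switches ON ($q=1$) when $x\ge b+v(t)$ and OFF ($q=0$) when $x\le a+v(t)$, where $0<a<b<1$.

Fix any period $\tau>0$ and any amplitude $0<V<\min\{a,1-b\}$. The broadcast offset is $v(t)=v_k\in[-V,V]$ on $[(k-1)\tau,k\tau)$. The state at an update time means its left limit.

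In a heterogeneous population, loads may have different decay rates, equilibria and thresholds. A load may also have a *comfort cap* $\theta$, in which case it applies the offset $\min\{v(t),\theta\}$.

A *population* is a probability measure $\pi$ on initial states and parameters. Let $Y_\pi(v,k)$ be its ON fraction at time $k\tau$. This is the normalized power that the forward equations describe, with no discretization error. Define
$$\mathcal E_K(\hat\pi,\pi)=\sup_{v\in[-V,V]^K}\ \max_{1\le k\le K}|Y_{\hat\pi}(v,k)-Y_\pi(v,k)|.$$

We consider three kinds of approximation $\hat\pi$:

- A *sampled fleet* $\pi_N$ is the empirical measure of $N$ independent draws from $\pi$.
- A *weighted fleet* is any probability measure with at most $N$ atoms.
- An *$N$-cluster model* is any population whose parameter marginal has at most $N$ atoms. Each cluster may have its own initial law.

*Remark 1.* Over one period, the state map of (2) is piecewise affine, with nonzero slopes and a number of pieces bounded uniformly in $v$. Indeed, if $t_1>0$ is the first hitting time of a threshold, then $e^{t_1}$ is affine in $x$. Later switching times differ from $t_1$ by constants, so the final temperature is affine in $e^{t_1}$.

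## IV. Programs Executed by a Broadcast Signal

Throughout this section the loads are identical.

### A. Preliminaries on Thermostat Cycles

Under a constant offset $v$, every load reaches a periodic orbit $\Gamma_v$ in bounded time. Its *corners* are the states $(0,b+v)$ and $(1,a+v)$, called upper and lower. We measure *phase* and length along $\Gamma_v$ in units of time. The two branches have lengths
$$P_0(v)=\log\frac{1-a-v}{1-b-v},\qquad P_1(v)=\log\frac{b+v}{a+v},$$
and we put $P=P_0+P_1$.

Call $v$ *generic* if $j\tau\ne j_0P_0(v)+j_1P_1(v)$ for all integers $j\ge1$ and $j_0,j_1\ge0$. Since $P_0$ and $P_1$ are strictly convex, all but countably many offsets are generic. At a generic offset, one period is an irrational rotation of $\Gamma_v$ that sends no corner to a corner.

Fix a generic $v_0\in(0,V)$ and measure offsets from it, replacing $a,b$ by $a+v_0,b+v_0$. We use only offsets in $[-V_0,V_0]$, where $V_0>0$ is any sufficiently small number.

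**Lemma 1.** (Rotation) *There are $\varepsilon_0>0$, a state $\xi_*\in\Gamma_0$ and a nonconstant analytic function $A$ such that one period at offset $v$ rotates the $\varepsilon_0$-neighbourhood of $\xi_*$ along $\Gamma_0$ by $A(v)$. Any arc of length at most $\varepsilon_0$ can be rotated by any prescribed angle in $O(1)$ periods.*

*Proof.* Take $\xi_*$ slightly before the upper corner. In one period at offset $0$, it passes $j_+\ge1$ upper corners and $j_-$ lower corners and ends away from both. The same holds for nearby states and small offsets.

Each upper switching delays the load by $L(b+v)-L(b)$, and each lower switching advances it by $L(a+v)-L(a)$. Hence
$$A(v)=\tau-j_+[L(b+v)-L(b)]+j_-[L(a+v)-L(a)].$$
The rational function $A'$ has a pole at $-b$, so $A$ is nonconstant and its values fill an interval.

A bounded number of multiples of $\tau$ is as dense modulo $P(0)$ as we require. Wait until the given arc is in the neighbourhood of $\xi_*$, apply a suitable $v$, and wait again. ∎

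**Lemma 2.** (Gathering) *For each $\varepsilon>0$, some finite signal maps all of $X$ into an arc of $\Gamma_0$ of length at most $\varepsilon$.*

*Proof.* See Appendix A.

For loads on a short arc, put $w=e^{-\varphi}$, where $\varphi$ is the phase measured from a nearby reference point. Changing the reference point multiplies $w$ by a constant. By Lemma 1, the reference point can be moved to either corner together with the loads.

**Lemma 3.** (Corner map) *There are $r\in(0,1)$ and $g_0\in(1,1/r)$ such that, for every $g\in[1/g_0,g_0]$, the map*
$$\Phi_g(w)=\begin{cases}w,&w<1,\\ \max\{1-r(w-1),\ gw\},&w\ge1,\end{cases}$$
*can be applied in $O(1)$ periods to all loads with $w\in[g_0^{-2},g_0^2]$.*

*Proof.* Move the reference point to the upper corner and apply a small offset $v$ for one period. Put $r=(1-b)/b$ and $g=e^{L(b+v)-L(b)}$.

A load with $w<1$ starts ON at temperature $bw$. A load with $w\ge1$ starts OFF at
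$$x=1-(1-b)w=b[1-r(w-1)].$$
If $x\ge b+v$, it switches at once. Otherwise it switches at the time $t$ with $e^t=(1-x)/(1-b-v)$, and then moves like an ON load started from $(b+v)e^t=bgw$. The first case occurs exactly when $x\ge bgw$.

Thus every load joins the ON trajectory started from $b\Phi_g(w)$. If $g_0$ is close to one, genericity places all loads inside one branch of $\Gamma_0$ at the end of the period. Their phase differences there equal their time lags, which proves the formula.

The symmetry $(q,x,v)\mapsto(1-q,1-x,-v)$ gives the same formula at the lower corner with $r=a/(1-a)$. The product of the two values of $r$ is less than one, so we may use a corner with $r<1$. ∎

### B. Programs

**Definition 1.** An *instruction* is a map that fixes $z<p$ and sends $z\ge p$ to $\gamma z+\beta$, where $\gamma\in[1/2,2]$. A *program of size $n$* is a function $f(z)=\mathbf 1\{F(z)\ge p\}$ on $[0,1)$, where $F$ is a composition of at most $n$ instructions. All constants and intermediate values must have absolute value at most $2^n$.

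*Remark 2.* We use the following subroutines.

- Translating each of $k$ consecutive half-open intervals takes $k+1$ instructions. Working from right to left, move each interval to its target minus a large constant, then add that constant to everything.
- Multiplication by $\Lambda\ge1$ takes $O(1+\log\Lambda)$ instructions.
- A continuous map with slope $D^j$ on $[j,j+1)$, for $0\le j<J$, takes $O(J\log D)$ instructions. Its last piece extends to the right.
- Reducing a number in $[0,2^k\ell)$ modulo $\ell$ takes $k$ conditional subtractions.

Say that a load *holds $z$ at scale $\kappa$* if $w=1+\kappa z$, where $\kappa>0$.

**Proposition 1.** (Execution) *There is $\kappa_0>0$ with the following properties. Suppose the loads hold values $z\in[0,1)$ at a common scale $\kappa\le\kappa_0$, and let $n\ge1$.*

1. *A signal of $O(n)$ periods makes them hold the same values at a scale at most $2^{-n}\kappa$.*
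2. *For every program $f$ of size $n$, a signal of $O(n)$ periods leaves each load in mode $f(z)$.*

*Proof.* See Appendix B.

## V. Error Bounds for Aggregate Models

### A. Upper Bound

**Theorem 1.** (Sampling) *Let $\pi$ be any population of noise-free first-order loads whose number of switchings per period is uniformly bounded. Then*
$$E\,\mathcal E_K(\pi_N,\pi)\le CK/\sqrt N .$$
*Some $N$-cluster model, with parameters in the support of the parameter law, also has error at most $CK/\sqrt N$.*

*Proof.* See Appendix C.

### B. Discrepancy of Programs

For a probability measure $\mu$ on $[0,1)$, put $M_s(z)=\mu([z-2^{-s},z+2^{-s}])$. Let $\rho$ be a probability density on $[0,1)$ of bounded variation. The constants in the next two statements are absolute.

**Lemma 4.** (Local discrepancy) *Let $N\ge2$, $1\le R,J\le N$ and $s\ge0$ be integers, and let $H=\lceil C(J+\log N)\rceil$. Suppose $\mu$ is carried by $N$ intervals of length at most $2^{-s-H}$. Then some program $f$ of size $O(R+J+s+\log N)$ satisfies*
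$$\int f\,d\mu-\int f\rho\,dz\ge cI-\frac{\operatorname{Var}\rho}{N^2},\qquad I=\int\left(\frac{M_{s+H}}{M_s+1/(RJ)}\right)^{1/2}d\mu .$$

*Proof.* See Appendix D.

**Proposition 2.** (Discrepancy without separation) *Let $N\ge2$, and let $m$ be an integer with $\log N\le m\le\sqrt N$. Suppose $\mu$ is carried by $N$ intervals of length at most $2^{-Cm}$. Then some program $f$ of size $O(m)$ satisfies*
$$\int f\,d\mu-\int f\rho\,dz\ge c\min\left\{\frac m{\sqrt N},\frac1{\sqrt{\log N}}\right\}-\frac{\operatorname{Var}\rho}{N^2}.$$

*Proof.* See Appendix E.

### C. Load Population with Homogeneous Parameters

**Theorem 2.** (Finite fleets) *Let $\pi$ consist of identical loads (2), with an initial density of bounded variation in each mode.*

1. *If $N\ge N_0$ and $K\ge C\log N$, then*
$$c\min\{1,K/\sqrt N\}\le E\,\mathcal E_K(\pi_N,\pi)\le C\min\{1,K/\sqrt N\}.$$
2. *Under the same conditions, every weighted fleet $\hat\pi$ of $N$ such loads satisfies*
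$$\mathcal E_K(\hat\pi,\pi)\ge c\min\left\{\frac K{\sqrt N},\frac1{\sqrt{\log N}}\right\}. \tag{3}$$
3. *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for every $N$, the following holds with probability at least $1-\varepsilon$. Some signal $v$ and some $k\le C_\varepsilon\sqrt N$ give*
$$Y_{\pi_N}(v,k)\ge1-\varepsilon,\qquad Y_\pi(v,k)\le\varepsilon .$$

*Proof.* See Appendix F.

### D. Load Population with a Heterogeneous Comfort Cap

**Theorem 3.** (Clustering) *There is an interval $\Theta\subset(0,V)$ with the following property. Let $\pi$ consist of loads (2) that differ only in their comfort caps. Suppose the cap has a density of bounded variation on $\Theta$ and is independent of the initial state. If $N\ge N_0$ and $K\ge C\log N$, then (3) holds for every $N$-cluster model made of loads (2) with caps in $\Theta$.*

*Proof.* See Appendix G.

## VI. Applications

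### A. Number of Clusters

Consider the population and cluster models of Theorem 3, with $K$ large and $e^{-cK}\le\varepsilon\le c/\sqrt{\log K}$. By Theorems 1 and 3, the least number of clusters that gives error $\varepsilon$ is
$$\Theta(K^2/\varepsilon^2).$$

For a scalar parameter, the within-cluster distance used in [2] can be made $O(1/N)$, which suggests an error bound $C_K/N$. Taking $N=\lfloor e^{K/C}\rfloor$ in (3) shows that any such bound on $\mathcal E_K$ needs $C_K\ge e^{cK}$.

### B. Short Horizons

The condition $K\ge C\log N$ in (3) cannot be removed for weighted fleets. By Remark 1, the initial states that are ON at a given update form at most $C^K$ intervals. Order $X$ as two consecutive intervals and place $N$ loads at equally spaced quantiles. Every interval then has mass error $O(1/N)$, so $\mathcal E_K\le C^K/N$. Such a fleet beats the rate $N^{-1/2}$ by a power of $N$ when $K\le c\log N$.

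### C. Quantized Prices

If the offset takes only $\ell\ge2$ prescribed values, Hoeffding's inequality and a union bound give an expected sampling error $O(\sqrt{K\log\ell/N})$. Attaining the order $K/\sqrt N$ therefore requires $\log\ell\ge cK$. A fixed finite price menu extends the range of uniform accuracy from $o(\sqrt N)$ updates to at least $o(N)$.

## VII. Conclusion

For identical noise-free first-order TCLs sampled from a density of bounded variation, the aggregate PDE is accurate uniformly over real-valued setpoint signals exactly when $K=o(\sqrt N)$. In the range $C\log N\le K\le\sqrt{N/\log N}$, designed fleets cannot improve on the sampling rate, and neither can clustering for the population of Theorem 3.

The signals depend on the fleet or model being tested, so these results do not contradict the fixed-signal statements of [2]. No lower bound is claimed for loads with diffusion or with a coupled mass temperature. For designed approximations with $K>\sqrt{N/\log N}$, a gap of order at most $\sqrt{\log N}$ remains.

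## Appendix

### A. Proof of Lemma 2 (Gathering)

Choose a generic $v'<0$ and put
$$\Delta_+=L(b)-L(b+v'),\qquad \Delta_-=L(a)-L(a+v'),\qquad \Delta=\max\{\Delta_+,\Delta_-\}.$$
Take $|v'|$ so small that $2\Delta<\varepsilon$ and all branches of $\Gamma_0$ and $\Gamma_{v'}$ are longer than $4\Delta$.

Wait until all loads are on $\Gamma_0$, and measure the phase $\varphi\in(0,P(0)]$ from the lower corner. Lower the offset to $v'$ and wait until all loads are on $\Gamma_{v'}$. Up to a constant, the new phase is a continuous function of $\varphi$ with three parts:

- It equals $\varphi$ for OFF loads with $x<b+v'$.
- It decreases for OFF loads with $x\ge b+v'$, which switch immediately.
- It equals $\varphi-\Delta_+$ for ON loads.

The decreasing part lies in $[P_0(0)-\Delta_+,P_0(0)]$. Suppose an arc $[\varphi_1,\varphi_2]$ avoids the lower corner and contains the $\Delta$-neighbourhood of the upper corner. It is then mapped into $[\varphi_1,\varphi_2-\Delta_+]$. Likewise, the whole cycle is mapped into an arc of length
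$$P(0)-\Delta_+=P(v')-\Delta_-,$$
which is shorter than both cycles.

By symmetry, raising the offset from $v'$ to $0$ shortens by $\Delta_-$ any arc that avoids the upper corner and contains the $\Delta$-neighbourhood of the lower one.

An arc longer than $2\Delta$ and shorter than the cycle has a nonempty open set of positions of the required kind. Waiting at a generic offset reaches one of them. Alternating the two offsets therefore reduces the length to at most $2\Delta$ in finitely many steps.

If the last offset is $v'$, wait until the arc lies in the OFF branch with $a<x<b+v'$. It is then also an arc of $\Gamma_0$ of the same length. ∎

### B. Proof of Proposition 1 (Execution)

*Contraction.* For small $\kappa$, the map $\Phi_{1/g_0}$ sends $[1,1+\kappa]$ affinely onto $[1-r\kappa,1]$, reversing orientation. Dividing by $1-r\kappa$ gives $[1,1+r\kappa/(1-r\kappa)]$. Choose $\kappa_0$ with $r/(1-r\kappa_0)<1$. An even number $O(n)$ of repetitions proves part 1.

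*Folds.* Let $g\in[g_0^{1/3},g_0^{2/3}]$, and let $|e|$ and $|w-1|$ be at most a small constant. Put
$$\lambda=\frac{1+r}{1+rg+e},$$
so that $1/g<\lambda<1$. Apply $\Phi_g$, multiply by $\lambda$, apply $\Phi_{1/g_0}$, and divide by $\lambda$.

Loads with $w<1$ are unchanged. For $w\ge1$, the second corner map is evaluated at $\lambda gw>1$. At $w=1$ and $e=0$, the two entries in its maximum are $\lambda$ and $\lambda g/g_0<\lambda$. By continuity, uniformly in $g$, the first entry is the larger throughout. The resulting map is
$$w\mapsto1+e-rg(w-1)\qquad(w\ge1).$$

By part 1, we may assume that $\kappa2^n$ is smaller than any given constant. Taking the reference point at $z=p$, we can therefore apply the *fold*
$$z\mapsto\begin{cases}z,&z<p,\\-rgz+\beta,&z\ge p,\end{cases}$$
in $O(1)$ periods whenever $z,p,\beta=O(2^n)$.

*Instructions.* Apply three folds:

1. Fold at $p$ with gain $g$, choosing the intercept so that the right part lands above $p+1$.
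2. Fold with gain $g$ at a threshold below all loads. This exchanges the order of the two parts.
3. Fold with gain $g'$ at a threshold in the gap between the parts.

The original left part now has slope $r^2gg'$, and the original right part has slope $r^2g^2$. The last two intercepts let us prescribe both additive constants.

We thus obtain $r^2gg'F(z)$ for any instruction $F$ with slope $\gamma=g/g'$. The loads hold $F(z)$ at scale $r^2gg'\kappa\le\kappa$. The available slopes fill a neighbourhood of one. A general instruction is a bounded composition of maps $z\mapsto p+\gamma(z-p)$ on $z\ge p$ with such slopes, followed by a translation of that part. Each instruction therefore takes $O(1)$ periods.

*Output.* Move the final threshold to the lower corner. Loads with $w\ge1$ are then ON, and loads with $w<1$ are OFF. ∎

### C. Proof of Theorem 1 (Sampling)

We use two published results.

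- If membership in a set indexed by $k$ real parameters can be decided with at most $t$ arithmetic operations and comparisons, then the class of such sets has VC dimension $O(kt)$ [7].
- For a class of VC dimension at most $d$, the expected uniform error of the empirical measure of $N$ independent samples is $O(\sqrt{d/N})$ [15, Thm. 8.3.23].

For a load with decay rate $\alpha$, treat $e^{-\alpha\tau}$ as an input coordinate. To simulate one period, set $\lambda=e^{-\alpha\tau}$ and perform any immediate switching. With current equilibrium $x_q$ and active threshold $\ell$, compute $x'=x_q+\lambda(x-x_q)$. If $x'$ is not strictly beyond $\ell$, the period ends at $x'$. Otherwise set
$$\lambda\leftarrow\lambda\frac{x-x_q}{\ell-x_q},\qquad x\leftarrow\ell,$$
switch modes, and repeat.

The event that a load is ON at time $k\tau$ is thus decided in $O(K)$ operations from the $K+1$ parameters $(v,k)$. These events have VC dimension $O(K^2)$, which proves the first claim.

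For the second, take the conditional expectation of $\pi_N$ given the sampled parameters. This is an $N$-cluster model. By Jensen's inequality its expected error is no larger. ∎

### D. Proof of Lemma 4 (Local Discrepancy)

We use the following fact: if a variable is uniform on an interval of length at least $\ell$, then its residue modulo $\ell$ has density at most twice the uniform density.

**Step 1: Blocks.** For $\beta\in[1,2]$, put $Z=RJ\beta2^s$ and write
$$(Zz+t_0)\bmod RJ=Ji+j+y,$$
where $0\le i<R$, $0\le j<J$ and $y\in[0,1)$. Call $(i,j)$ the block of $z$.

For a large enough constant in $H$, we have $Z2^{-s-H}<1/(8N)$. Choose $t_0\in[0,1)$ such that
$$\frac1{8N}\le y\le1-\frac1{8N}\qquad\mu\text{-a.e.} \tag{4}$$
This is possible because each of the $N$ intervals excludes shifts of total length at most $3/(8N)$.

The block containing $z$ has mass at most
$$W^+(z)=\mu\{z':\|\beta2^s(z-z')\|\le1/(RJ)\}.$$
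For uniform $\beta$, the fact above gives $EW^+(z)\le M_s(z)+4/(RJ)$. By Jensen's inequality, we can fix $\beta$ such that
$$\int(M_{s+H}/W^+)^{1/2}\,d\mu\ge I/2. \tag{5}$$

**Step 2: A random program.** Put $T=\lceil2\log_2N\rceil$, $\eta=64^{-T}$ and $S=\lceil22\log N\rceil$. Let $d_l(x)$ be the $l$th base-64 digit of $\{x\}$. With independent uniform signs $\chi_l(d)$, define
$$\Psi(x)=\prod_{l=1}^T\chi_l(d_l(x)),\qquad\bar\Psi=\int_0^1\Psi .$$

Independently, choose $\alpha$ uniformly from $[1,2]$, $\sigma$ uniformly from $\{T+1,\dots,T+S\}$, and $u_0,\dots,u_{J-1}$ uniformly from $[0,1)$. Put $\Lambda_j=\alpha64^\sigma D^j$, where $D$ is an absolute power of 64 fixed in Step 4. Shifts $\omega_i\in[0,2\eta/\Lambda_0]$ are chosen in Step 5.

The program computes $z'=j+y+\omega_i$ and $j'=\min\{\lfloor z'\rfloor,J-1\}$, and returns $f$ with
$$2f(z)-1=\Psi\big(\Lambda_{j'}(z'-j')+u_{j'}\big).$$
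By (4), this equals $\Psi(\Lambda_j(y+\omega_i)+u_j)$ for $\mu$-almost every $z$.

By Remark 2, the argument of $\Psi$ is computed modulo one within size $O(R+J+s+\log N)$. To evaluate $\Psi$, store the running sign as the integer part of a number in $[0,2)$. Each digit then takes a multiplication by 64 and a translation of 128 intervals. So $f$ has the required size.

The domain splits into at most $2(Z+2)$ intervals, on each of which $2f-1$ is $\Psi$ composed with an affine map of slope at least $Z\Lambda_0$. Hence, for all $z\in[0,1]$,
$$\left|\int_0^z(2f-1-\bar\Psi)\right|\le\frac{4(Z+2)}{Z\Lambda_0}\le N^{-2}.$$
Integration by parts gives, for every choice of the shifts,
$$\left|\int(2f-1)\rho-\bar\Psi\right|\le\frac{\operatorname{Var}\rho}{N^2}. \tag{6}$$

**Step 3: Good scales.** Fix a block $(i,j)$ of mass $W>0$. Let $\nu$ be the image under $y$ of the restriction of $\mu$ to the block. Define
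$$\delta(y,y')=\frac{64^\sigma D^j|y-y'|}{\eta},\qquad Q(t)=\nu^{\otimes2}\{\delta\le64^t\},\qquad Q_*=Q(-1).$$

For a large enough constant in $H$, and by (4), points within $2^{-s-H}$ of each other share a block and have $\delta\le1/64$. Hence $Q_*\ge\int_{\rm block}M_{s+H}\,d\mu$. The Cauchy–Schwarz inequality gives
$$Q_*\ge\frac{W^2}N,\qquad\sqrt{Q_*}\ge\int_{\rm block}(M_{s+H}/W^+)^{1/2}\,d\mu. \tag{7}$$

Call $\sigma$ *good* for the block if $Q(t)\le1.1^{t+1}Q_*$ for all integers $t\ge0$. We claim that at least half of the values of $\sigma$ are good.

As a function of the integer $\sigma\le T+S$, the quantity $\log Q_*$ is nonincreasing and varies by at most $\log N$. If $\sigma$ is bad, it drops by more than $k\log1.1$ between $\sigma-k$ and $\sigma$ for some $k\ge1$. Take the largest bad value, remove $\{\sigma-k+1,\dots,\sigma\}$, and repeat. The removed sets are disjoint and cover all bad values. Their total size is at most $\log N/\log1.1<S/2$, which proves the claim.

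**Step 4: Moments at a good scale.** Put
$$G(u)=\int\Psi(\Lambda_jy+u)\,d\nu(y),\qquad\nabla_eG(u)=G(u+e)-G(u).$$
In this step $\sigma$ is fixed and good. Expectations are over $\alpha$, $\Psi$ and a uniform $u\in[0,1)$.

Values of $\Psi$ on different cells of length $\eta$ are uncorrelated. So, with $k(d)=(1-\|d\|/\eta)_+$ and $d=\Lambda_j(y-y')$,
$$E(\nabla_eG)^2=\iint E\,[2k(d)-k(d+e)-k(d-e)]\,d\nu\,d\nu .$$
For $0\le e\le\eta$, the bracket has absolute value at most $2e/\eta$ and vanishes if $\|d\|>2\eta$. There are three kinds of pairs.

- Pairs with $\delta\le1/64$ have mass $Q_*$. For $e=\eta$, their bracket equals $2-3|d|/\eta\ge1.9$.
- Pairs with $1/64<\delta\le64$ have mass at most $0.21Q_*$.
- If $\delta>64$, then $|d|$ is uniform on $[\delta\eta,2\delta\eta]$. The probability that $\|d\|\le2\eta$ is zero when $\delta\eta\le1/4$ and at most $20\eta$ otherwise. By (7), the contributing pairs of this kind have expected mass at most $20\eta W^2\le0.01Q_*$.

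It follows that
$$E(\nabla_\eta G)^2\ge Q_*,\qquad E(\nabla_eG)^2\le3(e/\eta)Q_*\quad(0\le e\le\eta). \tag{8}$$

For the fourth moment, consider four points $x_l=\Lambda_jy_l+u$. Given $\alpha$ and $u$, the expectation of $\prod_l\Psi(x_l)$ is zero or one. It is zero if, in some position, one point has a digit different from those of the other three.

Suppose $\delta(y_1,y_l)>64^t$ for $l=2,3,4$, where $0\le t\le T$. The difference $x_l-x_1$ is uniform on an interval longer than $64^t\eta$. The residue $\{x_1\}$ is uniform and independent of that difference. Thus $(x_1,x_l)$ modulo $64^t\eta$ has density at most twice the uniform density.

The probability that the last $t$ of their $T$ digits agree in at least $t/3$ positions is therefore at most $2\cdot2^t64^{-t/3}=2^{1-t}$. If this happens for none of $l=2,3,4$, then $x_1$ has a unique digit. Hence
$$E\prod_l\Psi(x_l)\le6\cdot2^{-t}.$$

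If instead every point has another within $\delta$-distance $64^t$, the graph of such pairs contains a perfect matching or a three-edge star. In either case the points split into two pairs at distance at most $2\cdot64^t$. These quadruples have mass at most $3Q(t+1)^2$.

Grouping quadruples by their largest nearest-neighbour distance gives
$$EG^4\le3Q(1)^2+18\sum_{t=0}^{T-1}2^{-t}Q(t+2)^2+6\cdot2^{-T}W^4\le CQ_*^2 .$$
The last inequality uses goodness, $1.1^2<2$ and (7).

Since $E(\nabla_\eta G)^4\le16EG^4$, Hölder's inequality and (8) give
$$E|\nabla_\eta G|\ge\frac{(E(\nabla_\eta G)^2)^{3/2}}{(E(\nabla_\eta G)^4)^{1/2}}\ge c_1\sqrt{Q_*}, \tag{9}$$
where $c_1$ does not depend on $D$.

Finally, put $h(e)=\int_0^1|\nabla_eG|\,du$ and $e_*=\eta/(D-1)$. The function $h$ is even and subadditive. Averaging $h(e)\le h(t)+h(e-t)$ over $t\in[0,e_*]$ gives
$$h_*:=\sup_{0\le e\le e_*}h(e)\le\frac3{e_*}\int_0^{e_*}h .$$
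By (8), we can fix $D$ so large that
$$Eh_*\le3\sqrt{3Q_*/(D-1)}\le c_1\sqrt{Q_*}/8. \tag{10}$$

**Step 5: Choice of the shifts.** Condition on $\sigma,\alpha,\Psi$ and fix a row $i$. Write $G_j$ for the function $G$ of block $(i,j)$. For $j=0,1,\dots,J-1$ in turn, put
$$U_j=\Big\{u_j+\eta\sum_{l<j}\epsilon_lD^{j-l}\Big\}.$$
Set $\epsilon_j=1$ if the block has positive mass, $\sigma$ is good for it, and $\nabla_\eta G_j(U_j)>0$. Otherwise set $\epsilon_j=0$. Let
$$\omega_i=\sum_j\epsilon_j\eta/\Lambda_j\le2\eta/\Lambda_0 .$$

The $U_j$ are independent and uniform, because each $u_j$ is independent of the earlier choices. The block contributes $G_j(U_j+\epsilon_j\eta+e_j)$ to $\int(2f-1)\,d\mu$, where
$$e_j=\eta\sum_{l>j}\epsilon_lD^{j-l}\in[0,e_*].$$
Each $\epsilon_l$ depends only on $U_l$, so $e_j$ is independent of $U_j$.

At a bad scale, the mean contribution is therefore exactly $\int G_j=W\bar\Psi$. At a good scale, the mean of $G_j(U_j+\epsilon_j\eta)$ is $W\bar\Psi+h(\eta)/2$. Adding $e_j$ changes this mean by at most $2h_*$, with one term $h_*$ for each value of $\epsilon_j$.

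Now average over $\alpha$ and $\Psi$. By (9) and (10), the expected excess over $W\bar\Psi$ at a good scale is at least $c_1\sqrt{Q_*}/4$. Average over $\sigma$ and sum over blocks, using (7) and (5). This gives
$$E\left[\int(2f-1)\,d\mu-\bar\Psi\right]\ge c_1I/16 .$$
Some outcome attains this bound, and (6) completes the proof. ∎

### E. Proof of Proposition 2 (Discrepancy without Separation)

Let $k=1$ if $m\le N^{1/4}$, and $k=\lceil\log N\rceil$ otherwise. Put $J_0=\lceil m/k\rceil$, and let $H_0$ be the value of $H$ in Lemma 4 for $J=J_0$. Then $s_0=kH_0=O(m)$. Define
$$B=\{z:M_{s_0}(z)\le m^{-2}\}.$$
Every application of Lemma 4 below has $s+H=O(m)$, so its hypothesis holds and its program has size $O(m)$.

Suppose $\mu(B)\ge1/2$. Take $R=J=m$ and $s=s_0$. Make the $N$ carrying intervals disjoint, and let $a_l$ be the mass of $B$ in the $l$th. On that interval $M_{s+H}\ge a_l$. By convexity,
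$$I\ge\frac m{\sqrt2}\sum_la_l^{3/2}\ge\frac m{4\sqrt N}.$$

Suppose instead that $\mu(B)<1/2$. Take $R=m$, $J=J_0$ and $s=lH_0$, where $0\le l<k$. Outside $B$ we have $1/(RJ)\le k/m^2\le kM_s$. The integrand of $I$ is then at least
$$(2k)^{-1/2}\left(M_{(l+1)H_0}/M_{lH_0}\right)^{1/2}.$$
The product of these $k$ mass ratios is at least $m^{-2}$. By the arithmetic–geometric mean inequality, some $l$ gives
$$I\ge\tfrac12(2k)^{-1/2}m^{-1/k}.$$
If $m\le N^{1/4}$, this is at least $c/m\ge cm/\sqrt N$. Otherwise it is at least $c/\sqrt{\log N}$. ∎

### F. Proof of Theorem 2 (Finite Fleets)

By Lemma 2, a fixed finite signal makes every load hold a value $z\in[0,1)$ at scale $\kappa_0$. By Remark 1, $z$ is a piecewise affine function of the initial state, with finitely many pieces and nonzero slopes. The image of $\pi$ therefore has a density $\rho$ of bounded variation, independent of $N$ and $K$. Let $\mu$ be the image of the fleet.

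Put $m=\lfloor\min\{c_2K,\sqrt N\}\rfloor$ with $c_2$ small. For large enough $C$ and $N_0$, we have $m\ge\log N$. By Proposition 1, gathering and any of the programs of size $O(m)$ used below take at most $K$ periods together. The term $\operatorname{Var}\rho/N^2$ is negligible for $N\ge N_0$.

*Part 1.* Apply Lemma 4 with $R=J=m$ and $s=\lceil\log_2N\rceil$. At each sample point,
$$M_{s+H}\ge\frac1N,\qquad EM_s\le\frac{1+2\sup\rho}N\le\frac C{m^2}.$$
Jensen's inequality gives $EI\ge cm/\sqrt N$, which is the lower bound. The upper bound follows from Theorem 1 and $\mathcal E_K\le1$.

*Part 2.* Apply Proposition 2.

*Part 3.* Use the test (1), now with $m=\lceil\sqrt{DN}\rceil$. By Remark 2 it is a program of size $O(m\log D)$.

Call a load *exceptional* if it shares its block or has $y\ge1-1/D$. The expected exceptional fraction is at most
$$(N/m^2+1/D)\sup\rho\le2\sup\rho/D .$$
Choose $D\ge4\varepsilon^{-2}\sup\rho$. By Markov's inequality, the exceptional fraction is at most $\varepsilon$ with probability at least $1-\varepsilon$.

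As shown in Section II, the digits can be chosen to accept every other load. The accepted set has $\rho$-mass at most $4\sup\rho/D\le\varepsilon$. Proposition 1 executes the test in $C_\varepsilon\sqrt N$ periods. ∎

### G. Proof of Theorem 3 (Clustering)

Measure caps, like offsets, from $v_0$. Fix $V_0<V-v_0$ for which Lemma 1 holds. Carry out all rotations, gathering and programs with offsets of size at most $V_0/2$. This determines $\kappa_0$.

Choose a closed interval $\Theta\subset[V_0/2,V_0]$ on which $A'\ne0$. Take it so short that, for a suitable constant $\lambda$,
$$1\le\lambda e^{-A(\theta)}\le1+\kappa_0/2\qquad(\theta\in\Theta).$$
Caps in $\Theta$ are inactive during the operations just listed.

Take $m$ as in parts 1 and 2 of Appendix F, with a smaller $c_2$ if necessary. In $O(m)$ periods, gather all loads and contract them into $w\in[1,1+2^{-C'm}]$, with $C'$ large. Move them next to $\xi_*$ and broadcast $V_0$ for one period.

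A load with cap $\theta$ applies the offset $\theta$, so it rotates by $A(\theta)$. It now holds, at scale $\kappa_0$, the value
$$z=\frac{\lambda e^{-A(\theta)}w-1}{\kappa_0}\in[0,1).$$

Under $\pi$, the variables $w$ and $\theta$ are independent. For fixed $w$, the map $\theta\mapsto z$ has uniformly bounded first and second derivatives, and its first derivative is bounded away from zero. The conditional densities of $z$, and hence their mixture $\rho$, have variation bounded independently of $m$.

In the cluster model, each cluster has a single cap. Whatever its initial law, its values of $z$ lie in an interval of length $O(2^{-C'm})$. Proposition 2 therefore applies, and Proposition 1 executes the resulting program in $O(m)$ further periods. This proves (3). ∎
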